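\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dz}{\mathrm{dz}_{\varepsilon}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\begin{document}

\title{Lower Bounds on Deep Neural Network Adaptive Tracking Errors
with Respect to Controller Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov-based deep neural network (Lb-DNN) controllers adapt every layer
online, and their analysis treats the Taylor remainder in the parameters as
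a disturbance. This paper asks whether a better analysis or a better
adaptation law could remove that term, and shows that in the worst case
neither can. For Lipschitz controllers with a compact convex invariant set
and plants with an unknown offset, we prove that asymptotic tracking of all
references with $N$ input-dependent states is possible if and only if the
uncertainty is linear in $N$ parameters besides the offset. For error-driven
laws, the best worst-case error is the Kolmogorov $N$-width of the
uncertainty class divided by the gain, up to a factor polynomial in $N$. For
gradient-type laws with a dead zone, the relation is exact. Consequently,
for a generic $\tanh$ network whose $p$ parameters are known to within
$\delta$, the best error of an error-driven law with $p$ states scales as
$\delta^{2}$, which is the size of the Taylor remainder, and no finite
number of states yields asymptotic tracking. For analytic gradient-type
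laws, asymptotic tracking fails even along arbitrarily slow periodic
references.
\end{abstract}

\section{Introduction}

Classical adaptive control achieves asymptotic tracking without persistent
excitation when the uncertainty is linear in the unknown parameters.
Controllers that adapt the inner layers of a deep neural network (DNN)
imitate this design by linearizing the network about the current estimate.
The remainder is then covered by a dead zone, dominated by a robust term, or
absorbed into an ultimate bound
\cite{ChenKhalil,Lewis,Patil22,Nino,Patil26}. Patil, Fallin, Nino, Hart, and
Dixon \cite{Source} bound this remainder by
$\rho_{0}(\|\sigma\|)\|\tilde{\theta}\|^{2}$, where $\sigma$ is the network
input and $\tilde{\theta}$ is the parameter error. An upper bound leaves open
whether the remainder is a cost of the proof, of the adaptation law, or of
the problem itself. The usual quadratic Lyapunov function is known to fail
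for nonlinear parameterizations \cite[Section 4.4]{History}, and remedies
are known under convexity or monotonicity \cite{History,TyukinMono,Boffi}.
The closest earlier work is \cite{Tyukin}, which argues from the structure
of the error equations that Lyapunov-stable adaptation without domination is
ill-posed in general. Complexity and approximation measures have also been
related to adaptive performance \cite{Zames,French}. To our knowledge, these
works give no lower bound on the tracking error that holds over all
adaptation laws with a given number of states.

This paper proves such bounds. Theorem \ref{thm:general} shows that linear
parameterization is necessary, as well as sufficient, for asymptotic tracking
by Lipschitz controllers with a compact convex invariant set, and it bounds
the error from below in terms of a Kolmogorov width. It assumes neither a
gradient structure nor a Lyapunov function. Theorem \ref{thm:dnn} deduces that
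the quadratic remainder of \cite{Source} gives the optimal scaling of the
tracking error for error-driven laws with as many states as parameters, and
it determines how many states each further power of $\delta$ costs. For
gradient-type laws, Theorem \ref{thm:deadzone} identifies the smallest usable
dead zone exactly, and Theorem \ref{thm:slow} shows that slowing the reference
does not restore asymptotic tracking. In each quantitative result, the
matching upper bound comes from the classical fixed-basis design
\cite{Peterson}. In particular, the advantage of neural networks over linear
approximation \cite{Barron} does not permit a smaller dead zone.

The lower bounds rest on one observation. When the reference alternates
quickly among finitely many points, the adaptation law responds only to $N$
averages, so different plants can be made to produce the same closed-loop
motion. A fixed-point argument makes this ambiguity last forever. These two
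steps are related in spirit to statistical query lower bounds \cite{Kearns}
and to topological obstructions to stabilization \cite{Brockett}. All results
are worst-case statements, and they do not address performance along a
typical reference.

\section{Preliminaries on Deep Neural Networks and Adaptive Controllers}

Let $\Omega\subset\R^{n}$ be compact and convex with nonempty interior. The
Euclidean norm is denoted by $\|\cdot\|$, and the maximum norm of a vector or
of a function in $C(\Omega)$ by $\|\cdot\|_{\infty}$. Distances between
functions refer to $\|\cdot\|_{\infty}$. The vector of ones is $\one$, and
$\dz(e)\triangleq\mathrm{sgn}(e)\max\{|e|-\eps,0\}$ is the dead-zone function.

We consider the fully-connected architecture of \cite{Source} with $k\geq1$
hidden layers, $\tanh$ activations, and a scalar output. It is defined by
\begin{equation}
y_{0}\triangleq\sigma,\qquad
\Phi_{j}\triangleq V_{j}^{\top}\begin{bmatrix}y_{j}\\1\end{bmatrix},\qquad
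y_{j+1}\triangleq\tanh(\Phi_{j}),\qquad
\Phi(\sigma,\theta)\triangleq\Phi_{k},\label{eq:dnn}
\end{equation}
where $V_{j}\in\R^{(w_{j}+1)\times w_{j+1}}$, $w_{0}=n$, and $w_{k+1}=1$. The
vector $\theta$ lists the $p=\sum_{j=0}^{k}(w_{j}+1)w_{j+1}$ entries of
$V_{0},\ldots,V_{k}$. Statements about (\ref{eq:dnn}) assume
$w_{0},\ldots,w_{k}\geq2$. Given a nominal parameter $\theta_{0}$, let
$\F_{\delta}\triangleq\{\Phi(\cdot,\theta):\|\theta-\theta_{0}\|\leq\delta\}$.

For a compact class $\F\subset C(\Omega)$, the affine Kolmogorov width modulo
constants is
\begin{equation}
d_{N}(\F)\triangleq\inf_{f^{\circ},g_{1},\ldots,g_{N}\in C(\Omega)}\ \sup_{f\in\F}\
\dist\left(f-f^{\circ},\spn\{1,g_{1},\ldots,g_{N}\}\right).\label{eq:width}
\end{equation}
Linear independence is preserved by small perturbations. Hence, $d_{N}(\F)=0$
if and only if $\F\subset f^{\circ}+\spn\{1,g_{1},\ldots,g_{N}\}$ for some
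choice of these functions. Adding an unknown offset to $\F$ gives the class
\[
\F^{+}\triangleq\{f+c:f\in\F,\ c\in\R,\ |c|\leq\mathrm{diam}\,\F\}.
\]
For a DNN, the offset is a change in the output bias.

Consider the plant $\dot{x}=bf(x)+u$, where $x,u\in\R^{n}$,
$b\triangleq[1,0,\ldots,0]^{\top}$, and the scalar function $f$ is unknown.
Let $x_{d}$ denote the reference. The controller has a finite-dimensional
internal state, and both $u-\dot{x}_{d}$ and the derivative of that state are
functions of $x$, $x_{d}$, and that state. Let $\sigma\triangleq x$ and
$e\triangleq b^{\top}(x-x_{d})$, let $z$ collect the internal state and the
other components of $x-x_{d}$, and let $\xi\triangleq(e,z)$. The closed loop
then has the form
\begin{equation}
\dot{\xi}=X_{f}(\xi,\sigma)\triangleq
\begin{bmatrix}f(\sigma)-H(\xi,\sigma)\\ F(\xi,\sigma)\end{bmatrix}.\label{eq:loop}
\end{equation}
An \emph{input} is a smooth curve $\sigma:[0,\infty)\to\Omega$. Every solution
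of (\ref{eq:loop}) under an input is a closed-loop trajectory of the plant,
for the $C^{1}$ reference obtained by subtracting the tracking error from
$\sigma$. The \emph{order} of the controller is the number of components of
$F$ that depend on $\sigma$. The number of other components is unrestricted.
Let
\[
\omega(\xi)\triangleq\max_{\sigma,\sigma'\in\Omega}\|F(\xi,\sigma)-F(\xi,\sigma')\|.
\]
The following assumption concerns a controller and a class of plants
$\mathcal{G}\subset C(\Omega)$.

\begin{assumption}\label{assm}
There is a nonempty compact convex set $\K$ that is forward invariant under
(\ref{eq:loop}) for every $f\in\mathcal{G}$ and every constant input. For some
open set $\mathcal{U}\supset\K$, the map $(H,F)$ is continuous on
$\mathcal{U}\times\Omega$ and Lipschitz in $\xi$ with constant $\Lambda>0$.
\end{assumption}

Such a controller has \emph{accuracy} $\eps$ on $\mathcal{G}$ if
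$\limsup_{t\to\infty}|e(t)|\leq\eps$ for every $f\in\mathcal{G}$, every input,
and every solution that remains in $\mathcal{U}$. It is \emph{error-driven} if
$\omega(\xi)\leq\Lambda|e|$ on $\K$. The constant $\Lambda$ plays the role of
the gain. It must enter any lower bound, because high-gain feedback alone makes
$e$ small.

\begin{rem}\label{rem:scope}
The standard Lb-DNN design uses $H=\kappa e+\Phi(\sigma,\hat{\theta})$ and
$\dot{\hat{\theta}}=\Gamma\nabla_{\theta}\Phi(\sigma,\hat{\theta})e$, with
proportional feedback in the other channels. With a Lipschitz projection onto a
ball, it satisfies Assumption \ref{assm} on bounded classes, is error-driven,
and has order at most $p$. Leakage and dead zones may be added. Assumption
\ref{assm} also allows filters, observers, and least-squares gains, provided
that there is an invariant set as stated. It excludes discontinuous terms,
explicit time dependence, and adaptation laws that require $\dot{x}$. It also
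excludes search schemes such as that of \cite{Tyukin}, which reach any positive
accuracy by cycling through candidate models, and whose state ranges over a
line or a circle.
\end{rem}

\section{Bounding Analysis for DNN Widths and Level Sets}

This section measures how far a DNN is from being linear in its parameters.
Lemma \ref{lem:dim} counts its independent partial derivatives, Lemma
\ref{lem:width} bounds its widths, and Lemma \ref{lem:level} shows that its
level sets cannot be described by any fixed finite-dimensional space of
analytic functions. Let $N_{r}$ denote the dimension, modulo constants, of the
span of the functions $\partial_{\theta}^{\alpha}\Phi(\cdot,\theta_{0})$ with
$1\leq|\alpha|\leq r$, and let $N_{0}\triangleq0$.

\begin{lem}\label{lem:dim}
For almost every $\theta_{0}\in\R^{p}$ and every $r\geq1$,
\begin{equation}
N_{r}\geq\sum_{j=1}^{k}w_{j}\left(\binom{w_{j-1}+r}{r}-1\right).\label{eq:dim}
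\end{equation}
Furthermore, $N_{1}\leq p-1$ and $N_{2}\geq p+1$.
\end{lem}
\begin{proof}
We use the following theorem of Ax \cite{Ax}. If analytic functions
$s_{1},\ldots,s_{q}$ on a connected open set are linearly independent over
$\mathbb{Q}$ modulo constants, then the field generated over $\mathbb{C}$ by
these functions and their exponentials has transcendence degree at least $q$
plus the generic rank of their Jacobian matrix.

Suppose that the entries of $\theta_{0}$ are linearly independent over
$\mathbb{Q}$. We show by induction on $j$ that the components of
$y_{0},\ldots,y_{j}$ are algebraically independent functions of $\sigma$. This
is clear for $j=0$. Choose a basis of $n$ linear forms in $\sigma$ whose
coefficient vectors, together with the weight vectors of the first-layer
neurons, are independent over $\mathbb{Q}$. Consider these forms and the
components of $2\Phi_{0},\ldots,2\Phi_{j-1}$, which make
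$q=n+w_{1}+\cdots+w_{j}$ functions. A nontrivial rational combination of them
is affine in $y_{0},\ldots,y_{j-1}$ with a nonzero linear part, and so it is
nonconstant by the inductive assumption. Ax's theorem gives transcendence
degree at least $q+n$. Since $\exp(2s)=(1+\tanh s)/(1-\tanh s)$, the field lies
in the one generated by the components of $y_{0},\ldots,y_{j}$ and the
exponentials of the $n$ forms. These $q+n$ generators are therefore
algebraically independent, which completes the induction.

For $s\geq1$, let $\beta_{j,i,s}$ denote the $s^{\mathrm{th}}$ derivative of
$\Phi$ with respect to the bias of the neuron $y_{j,i}$. By the chain rule and
$\tanh'=1-\tanh^{2}$, it is a polynomial in $y_{j,i},y_{j+1},\ldots,y_{k}$ that
is divisible by $1-y_{j,i}^{2}$. For a network consisting of one path through
this neuron, $\Phi$ is a bounded nonconstant function of the bias, and hence is
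not a polynomial in it. By analyticity, all the $\beta_{j,i,s}$ are therefore
nonzero functions of $\sigma$ for almost every $\theta_{0}$.

The derivative of $\Phi$ with multi-index $\alpha$ in the incoming weights of
$y_{j,i}$ is $\beta_{j,i,|\alpha|}y_{j-1}^{\alpha}$. Suppose that a combination
of these functions, with $1\leq|\alpha|\leq r$ and coefficients
$c_{j,i,\alpha}$, is constant, and let $j$ be the lowest layer with a nonzero
coefficient. Terms from higher layers do not contain $y_{j-1}$. Comparing
coefficients of $y_{j-1}^{\alpha}$ gives the polynomial identity
$\sum_{i}c_{j,i,\alpha}\beta_{j,i,|\alpha|}=0$. Substituting $y_{j,i'}=1$ for
all $i'\neq i$ leaves $c_{j,i,\alpha}\beta_{j,i,|\alpha|}=0$ for every $i$ and
$\alpha$, a contradiction. Counting these functions gives (\ref{eq:dim}).

The derivative with respect to the output bias is constant, so $N_{1}\leq p-1$.
Finally, $\binom{w+2}{2}-1\geq w+3$ for $w\geq2$, so
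$N_{2}\geq\sum_{j=1}^{k}w_{j}(w_{j-1}+1)+2w_{k}=p+w_{k}-1\geq p+1$.
\end{proof}

\begin{lem}\label{lem:width}
If $N_{r-1}\leq N<N_{r}$, then there are $c_{1},c_{2}>0$ such that
$c_{1}\delta^{r}\leq d_{N}(\F_{\delta})\leq c_{2}\delta^{r}$ for all
sufficiently small $\delta>0$. In addition, for $\Omega=[0,1]^{n}$, there is a
finite class $\F_{\mathrm{par}}$ of networks with $k=1$ and $p=(n+1)^{2}$ such
that $d_{0}(\F_{\mathrm{par}})\leq1$ and $d_{N}(\F_{\mathrm{par}})>1/2$ for all
$N\leq2^{n-1}-2$.
\end{lem}
\begin{proof}
The Taylor polynomial of degree $r-1$ about $\theta_{0}$ gives the upper bound.
For $r=2$, its error is the remainder bounded in \cite[Theorem 1]{Source}.

For the lower bound, let $\delta\leq1$, and suppose that $\F_{\delta}$ lies
within distance $d'$ of $f^{\circ}+W$, where $1\in W$ and $\dim W\leq N+1$. For
$1\leq|\alpha|\leq r$, the forward difference quotient of multi-index $\alpha$
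and step $\delta/r$ is a combination of members of $\F_{\delta}$. Its
coefficients sum to zero, and their absolute values sum to at most
$(2r/\delta)^{r}$. Hence,
\[
\dist\left(\partial_{\theta}^{\alpha}\Phi(\cdot,\theta_{0}),W\right)
\leq(2r/\delta)^{r}d'+O(\delta),
\]
where the last term does not depend on $W$. These derivatives and the constant
function span a space of dimension at least $N+2$, and so do all sufficiently
small perturbations of them. The largest of the distances on the left is
therefore bounded below by a positive constant independent of $W$. Thus,
$d'\geq c_{1}\delta^{r}$ for small $\delta$.

The last claim uses the standard orthogonality argument of \cite{Barron}. Let
$\F_{\mathrm{par}}$ consist of
\[
f_{a}(\sigma)\triangleq1+\sum_{l=1}^{n}(-1)^{l}
\left(1+\tanh\left(3\left(a^{\top}\sigma-l+\tfrac{1}{2}\right)\right)\right),
\qquad a\in\{0,1\}^{n}.
\]
The sum alternates and its terms decrease in magnitude, so $|f_{a}|\leq1$. On
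$\{0,1\}^{n}$, the function $f_{a}$ differs from $(-1)^{a^{\top}\sigma}$ by at
most $4\sum_{i\geq0}\exp(-6i-3)<1/5$. These $2^{n}$ parities are orthonormal for
the uniform measure on $\{0,1\}^{n}$. Their mean squared distance from a space
of dimension at most $N+2$ is therefore at least $1-(N+2)2^{-n}\geq1/2$. Hence,
$d_{N}(\F_{\mathrm{par}})\geq2^{-1/2}-1/5>1/2$.
\end{proof}

\begin{lem}\label{lem:level}
Let $E$ be a nonzero finite-dimensional space of analytic functions on
$\mathrm{int}\,\Omega$, and let $h$ be analytic there. For almost every
$\theta\in\R^{p}$, the set
$S_{\theta}\triangleq\{\sigma\in\mathrm{int}\,\Omega:\Phi(\sigma,\theta)=h(\sigma)\}$
is either empty or contains a point $\sigma^{0}$ with the following properties.
The gradient of $\psi\triangleq\Phi(\cdot,\theta)-h$ is nonzero at $\sigma^{0}$,
and no nonzero member of $E$ vanishes on a neighborhood of $\sigma^{0}$ in
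$S_{\theta}$.
\end{lem}
\begin{proof}
Let $g=[g_{1},\ldots,g_{r}]^{\top}$ list a basis of $E$. Call $(\theta,\sigma)$
\emph{good} if $\nabla\psi(\sigma)\neq0$ and $\R^{r}$ is spanned by the values
at $\sigma$ of $g$ and its iterated derivatives along the vector fields
$(\partial_{i}\psi)\partial_{l}-(\partial_{l}\psi)\partial_{i}$. Where
$\nabla\psi\neq0$, these fields span the tangent spaces of the level sets of
$\psi$. By analyticity, the second condition then says that no nonzero member
of $E$ vanishes near $\sigma$ on the level set through $\sigma$.

Suppose that one good pair exists. The product of $\|\nabla\psi\|^{2}$ and a
suitable $r\times r$ determinant is then a nonzero analytic function on
$\R^{p}\times\mathrm{int}\,\Omega$, so almost every pair is good. Goodness does
not depend on the output bias. Thus, for almost every value of the other
parameters, the points that are not good form a null set. By Sard's theorem and
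the coarea formula, for almost every output bias, $S_{\theta}$ is empty or is a
regular hypersurface on which almost every point is good. It remains to find
one good pair.

Let $\tanh^{\circ j}$ denote the $j$-fold composition of $\tanh$. Two disjoint
paths through the network realize
\[
\Phi=\tanh^{\circ(k-1)}\left(v\tanh(a^{\top}\sigma)\right)
+v'\tanh^{\circ k}(b^{\top}\sigma).
\]
Fix $v'\in\{0,1\}$ so that
$\psi_{0}\triangleq v'\tanh^{\circ k}(b^{\top}\sigma)-h$ is nonconstant. Near a
regular point of $\psi_{0}$, take analytic coordinates
$\sigma=\varsigma(\rho,t)$ in which $\psi_{0}=c_{0}+t$, where $\rho$ ranges over
a ball in $\R^{n-1}$ and $t$ is near zero. The $g_{l}$ are independent on every
open set, so
\[
\mathcal{D}\triangleq\det\left[g_{l}(\varsigma(\rho_{i},t_{i}))\right]_{i,l=1}^{r}
\]
is not identically zero. Fix $\rho_{1},\ldots,\rho_{r}$ so that $\mathcal{D}$ is
a nonzero function of $(t_{1},\ldots,t_{r})$ and the vectors
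$s_{i}\triangleq\varsigma(\rho_{i},0)$ are independent over $\mathbb{Q}$. Since
$n\geq2$, this excludes only countably many proper analytic sets.

Let $\mathcal{P}$ be the lowest nonzero homogeneous term of $\mathcal{D}$ at
$t=0$, and let $q$ be its degree. The functions $a\mapsto\exp(2a^{\top}s_{i})$
are algebraically independent, because their monomials are distinct
exponentials. Hence, $a$ can be chosen so that
$P_{a}\triangleq\mathcal{P}(\tanh(a^{\top}s_{1}),\ldots,\tanh(a^{\top}s_{r}))\neq0$.
For small $v\neq0$, the level set $\psi=c_{0}$ contains a regular analytic graph
\[
t=-v\tanh\left(a^{\top}\varsigma(\rho,0)\right)+O(v^{2})
\]
over a ball containing all the $\rho_{i}$. At the points of this graph above the
$\rho_{i}$, we have $\mathcal{D}=(-v)^{q}P_{a}+O(v^{q+1})\neq0$. No nonzero
member of $E$ vanishes on the graph, and since the graph is connected, none
vanishes on an open part of it. Its points are therefore good.
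\end{proof}

\section{Bounding Analysis for Closed-Loop Solutions}

This section develops the closed-loop tools. Lemma \ref{lem:linear} records a
version of the dead-zone design of \cite{Peterson}, which supplies all the upper
bounds. Lemmas \ref{lem:skeleton} and \ref{lem:common} construct plants that a
controller of order $N$ cannot distinguish. Lemmas \ref{lem:shadow} and
\ref{lem:orbit} adapt known results on relaxation and on orbits.

\begin{lem}\label{lem:linear}
Let $f^{\circ}$ and $g=[g_{0},\ldots,g_{N}]^{\top}$ be continuous, with $g_{0}$
constant and $\|g(\sigma)\|\leq1$. Let $\kappa>0$ and $\eps\geq0$, and let $\Pi$
be the nearest-point projection onto $\{z\in\R^{N+1}:\|z\|\leq R\}$, where
$0<R\leq\infty$. Let $\mathcal{G}$ be the set of all $f$ such that
$\|f-f^{\circ}-\kappa z_{f}^{\top}g\|_{\infty}\leq\kappa\eps$ for some $z_{f}$
with $\|z_{f}\|\leq R$. Then every solution of
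\begin{equation}
\dot{e}=-\kappa e+f(\sigma)-f^{\circ}(\sigma)-\kappa z^{\top}g(\sigma),\qquad
\dot{z}=\kappa g(\sigma)\dz(e)-\kappa(z-\Pi z)\label{eq:linear}
\end{equation}
with $f\in\mathcal{G}$ satisfies $\limsup_{t\to\infty}|e(t)|\leq\eps$. This
controller has order at most $N$. If $R<\infty$, it is error-driven and
satisfies Assumption \ref{assm} with $\Lambda=2\kappa$.
\end{lem}
\begin{proof}
Let $\mathcal{V}\triangleq\frac{1}{2}\dz(e)^{2}+\frac{1}{2}\|z-z_{f}\|^{2}$. The
relations $e\,\dz(e)=\dz(e)^{2}+\eps|\dz(e)|$ and
$(z-z_{f})^{\top}(z-\Pi z)\geq0$ give $\dot{\mathcal{V}}\leq-\kappa\dz(e)^{2}$.
Thus, $e$, $z$, and $\dot{e}$ are bounded, and $\dz(e)\to0$ by Barbalat's lemma.
For $R<\infty$, the convex function $\frac{1}{2}\dz(e)^{2}+\frac{1}{2}\|z\|^{2}$
has time derivative at most
\[
\kappa|\dz(e)|\left(R-|\dz(e)|\right)-\kappa\|z\|\max\{\|z\|-R,0\}.
\]
This is negative outside a compact set, so a large sublevel set serves as $\K$.
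The maps $\xi\mapsto(e,z-\Pi z)$ and $\xi\mapsto(-z^{\top}g,g\,\dz(e))$ are
$1$-Lipschitz, and $\omega(\xi)\leq2\kappa|e|$.
\end{proof}

Here and in Section \ref{sec:gradient}, the other components of the tracking
error obey $\dot{e}_{i}=-\kappa e_{i}$. They affect none of the conclusions and
are omitted. The next proof uses the maximal-volume principle \cite{Goreinov}.

\begin{lem}\label{lem:skeleton}
Let $\F$ be compact with $d\triangleq d_{N}(\F)>0$, and let $m\triangleq N+2$.
There are points $\sigma_{1},\ldots,\sigma_{m}\in\Omega$, functions
$f_{1},\ldots,f_{m}\in\F^{+}$ with sample vectors
$\mathbf{f}_{j}\triangleq[f_{j}(\sigma_{1}),\ldots,f_{j}(\sigma_{m})]^{\top}$,
and affine functions $\lambda_{j}:\R^{m}\to\R$ with gradients $\ell_{j}$, such
that:
\begin{enumerate}
\item[(a)] $\one^{\top}\mathbf{f}_{j}$ does not depend on $j$;
\item[(b)] $\lambda_{j}(\mathbf{f}_{j})=1$, $\lambda_{j}(\mathbf{f}_{i})=0$ for
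$i\neq j$, $\sum_{j}\lambda_{j}\equiv1$, $\one^{\top}\ell_{j}=0$, and
$\|\ell_{j}\|_{\infty}\leq1/d$;
\item[(c)] if $\one^{\top}\nu=0$, then
$\nu=\sum_{j}\left(\nu^{\top}(\mathbf{f}_{j}-h)\right)\ell_{j}$ for every
$h\in\R^{m}$.
\end{enumerate}
\end{lem}
\begin{proof}
For $q$ points of $\Omega$ and $q$ members of $\F$, form the bordered matrix
\[
B\triangleq\begin{bmatrix}[f_{j}(\sigma_{i})]_{i,j=1}^{q}&\one\\ \one^{\top}&0\end{bmatrix}.
\]
Let $\Delta_{q}$ be the maximum of $|\det B|$, so that $\Delta_{1}=1$. Take a
maximizer with $q\leq N+1$ and $\Delta_{q}>0$. Adjoining a point $\sigma$ and a
function $f$ multiplies $|\det B|$ by the absolute value of the Schur complement
\[
f(\sigma)-\sum_{j=1}^{q}a_{j}f_{j}(\sigma)-c,\qquad
[a^{\top},c]^{\top}\triangleq B^{-1}[f(\sigma_{1}),\ldots,f(\sigma_{q}),1]^{\top}.
\]
The last row of $B$ forces $\sum_{j}a_{j}=1$. The Schur complement is therefore
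the error of an approximation of $f$ from
$f_{1}+\spn\{1,f_{2}-f_{1},\ldots,f_{q}-f_{1}\}$. By (\ref{eq:width}), its
absolute value is at least $d$ for some $f$ and $\sigma$. Hence,
$\Delta_{q+1}\geq d\Delta_{q}$ for all $q\leq N+1$.

Now take a maximizer with $q=m$, and let $\lambda_{j}(h)$ be the
$j^{\mathrm{th}}$ entry of $B^{-1}[h^{\top},1]^{\top}$. Cramer's rule gives
$\|\ell_{j}\|_{\infty}\leq\Delta_{m-1}/\Delta_{m}\leq1/d$. The other claims in
(b) follow from $B^{-1}B=BB^{-1}=I$. If $\one^{\top}\nu=0$, the row vector
$[\nu^{\top},-\nu^{\top}h]B$ has entries $\nu^{\top}(\mathbf{f}_{j}-h)$ followed
by a zero, and multiplying it by $B^{-1}$ gives (c). Finally, add a constant to
each $f_{j}$ so that its sample mean equals that of $f_{1}$. The new functions
lie in $\F^{+}$ and satisfy (a), while (b) and (c) are unchanged.
\end{proof}

For these points and plants, and a controller of order at most $N$, define
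\[
C_{j}(\xi)\triangleq\mathrm{conv}\{X_{f_{j}}(\xi,\sigma_{i}):1\leq i\leq m\},\qquad
\bar{X}(\xi)\triangleq\frac{1}{m}\sum_{i=1}^{m}X_{f_{j}}(\xi,\sigma_{i}).
\]
By (a), $\bar{X}$ does not depend on $j$. Write $\lambda_{j}[\xi]$ for the value
of $\lambda_{j}$ at
$h=[H(\xi,\sigma_{1}),\ldots,H(\xi,\sigma_{m})]^{\top}$. This is the weight that
the control action gives to the $j^{\mathrm{th}}$ plant. Define
\[
J(\xi)\triangleq\left\{j:\lambda_{j}[\xi]<\tfrac{1}{m}\ \text{ or }\
\min_{i}\lambda_{i}[\xi]>\tfrac{1}{2m}\right\}.
\]
The set $J(\xi)$ is nonempty, and $j\in J(\xi)$ is an open condition on $\xi$.
The next lemma shows that all the plants in $J(\xi)$ can produce a common
velocity, with freedom left to push $e$ in either direction.

\begin{lem}\label{lem:common}
Let $\eta\triangleq d/(4m^{3})$. For every $\xi\in\K$, there is a vector
$\zeta(\xi)$ with $\|\zeta(\xi)\|\leq m^{2}\omega(\xi)/d$ such that
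\[
\bar{X}(\xi)+s\begin{bmatrix}1\\ \zeta(\xi)\end{bmatrix}\in\bigcap_{j\in J(\xi)}C_{j}(\xi)
\qquad\text{for all }|s|\leq\eta.
\]
\end{lem}
\begin{proof}
It suffices to find, for each $j\in J(\xi)$, a vector $\nu_{j}\in\R^{m}$ with
\begin{equation}
\one^{\top}\nu_{j}=0,\quad\|\nu_{j}\|_{\infty}\leq\frac{2m^{2}}{d},\quad
\nu_{j}^{\top}(\mathbf{f}_{j}-h)=1,\quad
\sum_{i}\nu_{j,i}F(\xi,\sigma_{i})=\zeta(\xi).\label{eq:nu}
\end{equation}
Indeed, $\one/m+s\nu_{j}$ is then a probability vector that gives the required
convex combination. For an index $l$ with $\lambda_{l}[\xi]>1/(2m)$, to be chosen
below, set
\[
\nu\triangleq-\ell_{l}/\lambda_{l}[\xi],\qquad
\zeta(\xi)\triangleq\sum_{i}\nu^{(i)}F(\xi,\sigma_{i}),
\]
where $\nu^{(i)}$ are the entries of $\nu$. These entries sum to zero and have
magnitude at most $2m/d$, so
$\|\zeta(\xi)\|\leq\frac{1}{2}\omega(\xi)\sum_{i}|\nu^{(i)}|\leq m^{2}\omega(\xi)/d$.
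Moreover,
$\nu^{\top}(\mathbf{f}_{j}-h)=1-\lambda_{l}(\mathbf{f}_{j})/\lambda_{l}[\xi]$.
Thus, $\nu_{j}\triangleq\nu$ satisfies (\ref{eq:nu}) for every $j\neq l$.

If $\min_{i}\lambda_{i}[\xi]\leq1/(2m)$, choose $l$ with
$\lambda_{l}[\xi]\geq1/m$. Then $l\notin J(\xi)$, and the proof is complete.

Otherwise, any index can serve as $l$. At most $N$ components of $F$ depend on
$\sigma$, and $m=N+2$. Hence, there is a nonzero $\nu^{\perp}\in\R^{m}$ with
$\one^{\top}\nu^{\perp}=0$ and $\sum_{i}\nu_{i}^{\perp}F(\xi,\sigma_{i})=0$. By
Lemma \ref{lem:skeleton}(c), $\nu^{\perp}=\sum_{j}a_{j}\ell_{j}$ with
$a_{j}\triangleq(\mathbf{f}_{j}-h)^{\top}\nu^{\perp}$. Choose $l$ to maximize
$|a_{l}|$, and scale $\nu^{\perp}$ so that $a_{l}=1$. Then
\[
\nu_{l}\triangleq\nu+\frac{\nu^{\perp}}{\lambda_{l}[\xi]}
=\frac{1}{\lambda_{l}[\xi]}\sum_{j\neq l}a_{j}\ell_{j}
\]
satisfies (\ref{eq:nu}) for $j=l$.
\end{proof}

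A \emph{relaxed solution} for $f$ is an absolutely continuous curve satisfying
$\dot{\bar{\xi}}=\sum_{i}\mu_{i}(t)X_{f}(\bar{\xi},\sigma_{i})$ almost
everywhere, for finitely many points $\sigma_{i}\in\Omega$ and a probability
vector $\mu(t)$. By Filippov's selection lemma, $\mu$ can be taken to be
measurable. The following lemma is a smooth-input version of the infinite-time
relaxation theorem of \cite{Ingalls}, and it uses the same backward
construction.

\begin{lem}\label{lem:shadow}
Suppose that a controller satisfies Assumption \ref{assm} and has accuracy
$\eps$ on $\mathcal{G}$. Then every periodic relaxed solution in $\K$, for any
$f\in\mathcal{G}$, satisfies $|e|\leq\eps$ at all times.
\end{lem}
\begin{proof}
Let $\bar{\xi}$ be such a solution, with period $T$. Divide $[0,T]$ into short
intervals, and within each interval $I$ hold the input at $\sigma_{i}$ for time
$\int_{I}\mu_{i}$. Replace the jumps by fast smooth transitions in the convex
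set $\Omega$. For any $\alpha>0$, this yields a smooth input, equal to
$\sigma_{1}$ near $0$ and $T$, such that
\begin{equation}
\left\Vert \int_{t_{1}}^{t_{2}}\left(X_{f}(\bar{\xi},\sigma)-\dot{\bar{\xi}}\right)dt\right\Vert
\leq\alpha\qquad\text{for all }t_{1},t_{2}\in[0,T].\label{eq:chatter}
\end{equation}
By Gronwall's inequality, a solution under this input satisfies
\[
\max_{[0,T]}\|\xi-\bar{\xi}\|\leq\exp(\Lambda T)\left(\|\xi(T)-\bar{\xi}(T)\|+\alpha\right),
\]
provided that the right-hand side is small enough to keep $\xi$ in
$\mathcal{U}$.

Fix a small $\alpha_{*}>0$, and on each interval $[lT,(l+1)T]$ use such an input
with $\alpha=\alpha_{*}2^{-l}\exp(-(l+1)\Lambda T)$. Solving backward from
$\xi(qT)=\bar{\xi}(qT)$ gives $\|\xi-\bar{\xi}\|\leq\alpha_{*}2^{1-l}$ on
$[lT,(l+1)T]$ for all $l<q$. As $q\to\infty$, a subsequence converges locally
uniformly to a solution on $[0,\infty)$ with the same bounds. This solution
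remains in $\mathcal{U}$ and converges to $\bar{\xi}$, which proves the claim.
\end{proof}

\begin{lem}\label{lem:orbit}
Let $\mathcal{Y}$ be a nonempty family of smooth vector fields on an open set
$U$. Let $\Orb$ be the set of points reachable from $z_{0}\in U$ by their flows
$\exp(tZ)$, with times of either sign. Then $\Orb$ is an immersed submanifold to
which these fields are tangent. Furthermore, there are
$Z_{1},\ldots,Z_{s}\in\mathcal{Y}$, with $s\geq1$, and affine functions
$\tau_{l}$ on $\R^{\dim\Orb}$ with $\tau_{l}(0)\neq0$, such that
\[
P(a)\triangleq\exp(\tau_{s}(a)Z_{s})\circ\cdots\circ\exp(\tau_{1}(a)Z_{1})(z_{0})
\]
satisfies $P(0)=z_{0}$ and is a local diffeomorphism into $\Orb$ at $a=0$.
\end{lem}
\begin{proof}
The orbit theorem \cite{Sussmann} states that $\Orb$ is an immersed submanifold
whose tangent spaces are spanned by the pushforwards $\Psi_{*}Z$, where
$Z\in\mathcal{Y}$ and $\Psi$ is a finite composition of flows. Choose a basis
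$(\Psi_{i})_{*}Z^{i}$ of this form at $z_{0}$, and compose the maps
$\Psi_{i}\circ\exp(a_{i}Z^{i})\circ\Psi_{i}^{-1}$. Rewrite each factor
$\exp(\tau Z)$ whose time vanishes at $a=0$ as $\exp((\tau+t)Z)\circ\exp(-tZ)$,
with a small $t\neq0$. If $\dim\Orb=0$, use one such pair with $\tau=0$.
\end{proof}

\section{Bounds on Tracking Errors for General Adaptation Laws}

The preceding lemmas are now combined. The common velocities of Lemma
\ref{lem:common} are used to push $e$ up and down, and Brouwer's theorem supplies
a periodic motion. This motion is small enough that a single plant can produce
all of it.

\begin{thm}\label{thm:general}
Let $\F\subset C(\Omega)$ be compact, $d\triangleq d_{N}(\F)$, and
$m\triangleq N+2$. Consider controllers of order at most $N$ that satisfy
Assumption \ref{assm} for $\F^{+}$.
\begin{enumerate}
\item[(a)] If such a controller has accuracy $\eps$ on $\F^{+}$, then
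\begin{equation}
d^{2}\leq32m^{3}\Lambda\eps\left(d+m^{2}\omega_{\eps}\right),\qquad
\omega_{\eps}\triangleq\max\{\omega(\xi):\xi\in\K,\ |e|\leq\eps\}.\label{eq:main}
\end{equation}
\item[(b)] Such a controller with accuracy zero exists if and only if there are
$f^{\circ},g_{1},\ldots,g_{N}\in C(\Omega)$ with
$\F\subset f^{\circ}+\spn\{1,g_{1},\ldots,g_{N}\}$.
\item[(c)] For each $\Lambda>0$, the infimum $\eps^{*}$ of the accuracies of the
error-driven controllers satisfies
\[
\frac{d}{33m^{3}\Lambda}\leq\eps^{*}\leq\frac{2d}{\Lambda}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
To prove (a), assume $d>0$ and use the notation of Lemma \ref{lem:common}. Fix
$\bar{\omega}>\omega_{\eps}$, and define
\[
Q\triangleq1+\frac{m^{2}\bar{\omega}}{d},\qquad T\triangleq\frac{1}{\Lambda Q},\qquad
s(\xi)\triangleq\frac{\eta\bar{\omega}}{\max\{\bar{\omega},\omega(\xi)\}},\qquad
Y_{\pm}\triangleq\bar{X}\pm s\begin{bmatrix}1\\ \zeta\end{bmatrix}.
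\]
On $\K$, the function $s$ is continuous and equals $\eta$ where $|e|\leq\eps$.
In addition, $\|Y_{\pm}-\bar{X}\|\leq\eta Q$, and $Y_{\pm}(\xi)\in C_{j}(\xi)$ for
all $j\in J(\xi)$.

We first construct a periodic motion. Since $Y_{\pm}$ may be discontinuous, cover
$\K$ by finitely many open balls of radius $\rho$ with centers $\xi_{l}\in\K$,
and take a subordinate Lipschitz partition of unity $\chi_{l}$. For each $l$,
choose $j\in J(\xi_{l})$ and a constant convex combination $X_{l}^{\pm}$ of the
fields $X_{f_{j}}(\cdot,\sigma_{i})$ such that
$X_{l}^{\pm}(\xi_{l})=Y_{\pm}(\xi_{l})$. The fields
$Y_{\pm}^{\rho}\triangleq\sum_{l}\chi_{l}X_{l}^{\pm}$ are Lipschitz. By Nagumo's
theorem, a Lipschitz field leaves $\K$ forward invariant exactly when it takes
values in the tangent cones of $\K$. These cones are convex, so
$Y_{\pm}^{\rho}$ leave $\K$ forward invariant. Following $Y_{+}^{\rho}$ for time
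$T/2$ and then $Y_{-}^{\rho}$ for time $T/2$ maps $\K$ continuously into itself.
Brouwer's theorem gives a $T$-periodic solution.

As $\rho\to0$, a subsequence of these solutions converges uniformly to a
Lipschitz $T$-periodic curve $\bar{\xi}=(\bar{e},\bar{z})$ in $\K$. The vector
$Y_{\pm}^{\rho}(\xi)$ is within $\Lambda\rho$ of a convex combination of values
of $Y_{\pm}$ at points within $\rho$ of $\xi$. Weak convergence of the
derivatives and Mazur's lemma therefore give, for almost every $t$,
\[
\dot{\bar{\xi}}(t)\in\bigcap_{\rho>0}\overline{\mathrm{conv}}
\left\{Y_{\pm}(\xi):\xi\in\K,\ \|\xi-\bar{\xi}(t)\|\leq\rho\right\},
\]
with the sign $+$ on $(0,T/2)$ and $-$ on $(T/2,T)$. Since $\bar{X}$ and $s$ are
continuous, it follows that
\begin{equation}
\dot{\bar{\xi}}=\bar{X}(\bar{\xi})+r,\qquad\|r\|\leq\eta Q,\qquad
r_{1}=\pm s(\bar{\xi}),\label{eq:forced}
\end{equation}
where $r_{1}$ is the first component of $r$. The condition $j\in J(\xi)$ is open,
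and $C_{j}$ is continuous with compact convex values. Therefore, for almost every
$t$,
\begin{equation}
\dot{\bar{\xi}}(t)\in C_{j}(\bar{\xi}(t))\qquad\text{for all }j\in J(\bar{\xi}(t)).\label{eq:inC}
\end{equation}

We next show that one plant accounts for the entire motion. For
$I=[t_{1},t_{2}]\subset[0,T]$ and $I^{c}\triangleq[0,T]\setminus I$, periodicity
gives
\begin{equation}
\bar{\xi}(t_{2})-\bar{\xi}(t_{1})=\frac{1}{T}\int_{I}\int_{I^{c}}
\left(\dot{\bar{\xi}}(t)-\dot{\bar{\xi}}(t')\right)dt'\,dt.\label{eq:double}
\end{equation}
Since $|I||I^{c}|\leq T^{2}/4$, (\ref{eq:forced}) shows that the diameter $D$ of
the orbit satisfies $D\leq\frac{T}{4}(\Lambda D+2\eta Q)$. Using
$\Lambda T=1/Q\leq1$ yields $\Lambda D\leq\eta$. Each $H(\cdot,\sigma_{i})$
therefore varies by at most $\eta$ along the orbit, and each $\lambda_{i}[\cdot]$
varies by at most $m\eta/d<1/(4m)$. Let $j$ minimize $\lambda_{j}[\bar{\xi}(0)]$.
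If the minimum is at most $3/(4m)$, then $\lambda_{j}<1/m$ along the orbit.
Otherwise, $\min_{i}\lambda_{i}>1/(2m)$ along the orbit. In both cases,
$j\in J(\bar{\xi}(t))$ for all $t$. By (\ref{eq:inC}), $\bar{\xi}$ is a relaxed
solution for $f_{j}\in\F^{+}$.

Lemma \ref{lem:shadow} now gives $|\bar{e}|\leq\eps$, so
$s(\bar{\xi})\equiv\eta$. The first component of (\ref{eq:double}) with
$I=[0,T/2]$ yields
\[
2\eps\geq\bar{e}(T/2)-\bar{e}(0)\geq\frac{T}{4}(2\eta-\Lambda D)\geq\frac{T\eta}{4}
=\frac{d^{2}}{16m^{3}\Lambda(d+m^{2}\bar{\omega})}.
\]
Letting $\bar{\omega}\downarrow\omega_{\eps}$ proves (a).

Setting $\eps=0$ in (\ref{eq:main}) gives $d=0$, which is the necessity in (b).
For an error-driven controller, $\omega_{\eps}\leq\Lambda\eps$. If $d>0$, then
$y\triangleq\Lambda\eps/d$ satisfies $1\leq32m^{3}y(1+m^{2}y)$. For
$y\leq1/(33m^{3})$, the right-hand side is at most
$\frac{32}{33}\cdot\frac{67}{66}<1$. This proves the lower bound in (c).

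For the sufficiency in (b) and the upper bound in (c), let $\kappa=\Lambda/2$,
and suppose that $\F$ lies within $\kappa\eps$ of
$f^{\circ}+\spn\{1,g_{1},\ldots,g_{N}\}$. The same then holds for $\F^{+}$. Take
a basis $g$ of this span that contains a constant and is scaled so that
$\|g(\sigma)\|\leq1$. The approximating coefficients are bounded because
$\F^{+}$ is bounded, so Lemma \ref{lem:linear} applies with $R<\infty$.
\end{proof}

The following theorem specializes these bounds to the DNN in (\ref{eq:dnn}).
There is no approximation error and no disturbance, since the plant is itself a
network of known architecture.

\begin{thm}\label{thm:dnn}
For almost every $\theta_{0}$, the following statements hold.
\begin{enumerate}
\item[(a)] For every $\delta>0$, no controller of any order that satisfies
Assumption \ref{assm} for $\F_{\delta}$ has accuracy zero on $\F_{\delta}$.
\item[(b)] Let $\eps_{N}^{*}(\delta,\Lambda)$ be the infimum of the accuracies on
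$\F_{\delta}$ of error-driven controllers with constant $\Lambda$ and order at
most $N$. If $N_{r-1}\leq N<N_{r}$, then there are $c_{3},c_{4},\delta_{0}>0$
such that
\[
\frac{c_{3}\delta^{r}}{\Lambda}\leq\eps_{N}^{*}(\delta,\Lambda)\leq\frac{c_{4}\delta^{r}}{\Lambda}
\qquad\text{for all }0<\delta\leq\delta_{0}\text{ and }\Lambda>0.
\]
In particular, this holds with $r=2$ for $N=p$.
\end{enumerate}
\end{thm}
\begin{proof}
The network is locally Lipschitz in $\theta$, and an offset is a change in the
output bias. Hence, there is $C\geq1$ such that
$(\F_{\delta/C})^{+}\subset\F_{\delta}\subset(\F_{\delta})^{+}$ for all
$\delta\leq1$. By Lemma \ref{lem:dim}, $N_{r}\to\infty$ and $N_{1}\leq p<N_{2}$.
By Lemma \ref{lem:width}, $d_{N}(\F_{\delta})>0$ for every $N$ and $\delta>0$.
Both claims follow from Lemma \ref{lem:width} and Theorem \ref{thm:general},
applied to $\F_{\delta/C}$ for the lower bounds and to $\F_{\delta}$ for the
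upper bound.
\end{proof}

\begin{rem}
Consider $\dot{x}=\Phi(x,\theta)+u$ with a vector-valued network and
$\|\theta\|\leq\bar{\theta}$. This class contains the networks whose first output
is the only nonzero one. It therefore contains $b\F_{\delta}$ for a small generic
$\theta_{0}$ and a small $\delta$, so Theorem \ref{thm:dnn}(a) applies to it as
well.
\end{rem}

\section{Bounds on Tracking Errors for Gradient-Type Adaptation Laws}\label{sec:gradient}

Theorem \ref{thm:general} has three limitations. It loses a factor of order
$m^{3}$, which we do not claim to be sharp, it gives no control over the
offending initial condition, and it uses references with no bound on their speed.
More can be said for closed loops of the form
\begin{equation}
\dot{e}=-\kappa e+f(\sigma)-\hat{f}(z,\sigma),\qquad
\dot{z}=G(z,\sigma)\,\dz(e),\label{eq:gradient}
\end{equation}
where $\kappa>0$, $\eps\geq0$, $z$ ranges over an open set, and $\hat{f}$ and $G$
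are arbitrary smooth functions. The standard Lb-DNN law is the case
$\hat{f}=\Phi$, $G=\Gamma\nabla_{\theta}\Phi$, and $\eps=0$. Assumption
\ref{assm} is not needed here, and the adaptation gain is unrestricted. The
solutions constructed below keep $z$ in an arbitrarily small neighborhood of its
initial value, so a projection that is inactive there does not affect them.

Let $E(z)\subset C(\Omega)$ be the span of $1$ and the components of
$G(z,\cdot)$. Call $z_{0}$ \emph{regular} if $\dim E(z)$ is constant near
$z_{0}$. This dimension is bounded and lower semicontinuous, so the regular
points form an open dense set. Suppose that $z_{0}$ is regular and that
evaluation at $\sigma_{1},\ldots,\sigma_{q}$ is injective on $E(z_{0})$. By lower
semicontinuity of the rank, it remains injective on $E(z)$ when $z$ and the
points are slightly perturbed. A covector that annihilates every
$G(z,\sigma_{i})$ then annihilates $G(z,\cdot)$, so
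\begin{equation}
G(z,\sigma)\in\spn\{G(z,\sigma_{1}),\ldots,G(z,\sigma_{q})\}
\qquad\text{for all }\sigma\in\Omega.\label{eq:span}
\end{equation}

Call a dead zone $\eps$ \emph{usable} for $\F$ at order $N$ if some law
(\ref{eq:gradient}) of order at most $N$ achieves
$\limsup_{t\to\infty}|e(t)|\leq\eps$ for every plant $f+c$ with $f\in\F$ and
$c\in\R$, every periodic input, $e(0)=0$, and all $z(0)$ in a fixed nonempty open
set.

\begin{thm}\label{thm:deadzone}
Let $z_{0}$ be regular, and suppose that
$\dist(f-\hat{f}(z_{0},\cdot),E(z_{0}))>\kappa\eps$. Then there are a constant
$c$ with $|c|\leq\|f-\hat{f}(z_{0},\cdot)\|_{\infty}$ and a periodic input such
that the solution of (\ref{eq:gradient}) for the plant $f+c$, starting at
$(0,z_{0})$, is periodic and satisfies $\max|e|>\eps$. Consequently, for every
compact $\F$, the infimum of the dead zones usable at order $N$ is exactly
$d_{N}(\F)/\kappa$.
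\end{thm}
\begin{proof}
Let $\eta$ now denote the distance in the statement. By the duality theorem for
best uniform approximation, there is a finitely supported signed measure of total
variation one that annihilates $E(z_{0})$ and takes the value $\eta$ on
$f-\hat{f}(z_{0},\cdot)$. Since it annihilates constants, it equals
$(\mu^{+}-\mu^{-})/2$ for probability measures $\mu^{\pm}$. Enlarge its support
to $\sigma_{1},\ldots,\sigma_{q}$ so that evaluation is injective on $E(z_{0})$,
and regard $\mu^{\pm}$ as vectors in $\R^{q}$. Let $\psi(z)\in\R^{q}$ have
entries $f(\sigma_{i})+c-\hat{f}(z,\sigma_{i})$. Choose $-c$ to be the mean of
$f-\hat{f}(z_{0},\cdot)$ under $(\mu^{+}+\mu^{-})/2$, so that
$\psi(z_{0})^{\top}\mu^{\pm}=\pm\eta$.

The sample vectors of members of $E(z)$ form a subspace of $\R^{q}$ that depends
smoothly on $z$ near $z_{0}$. Project $\mu^{+}-\mu^{-}$ onto its orthogonal
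complement and normalize, obtaining a smooth $\nu(z)$ with
$\psi(z)^{\top}\nu(z)=1$ and $\nu(z_{0})=(\mu^{+}-\mu^{-})/(2\eta)$. For a
probability vector $\pi$ and $v\in\R$, define
\[
\mu\triangleq\pi+\left(v+\kappa e-\psi(z)^{\top}\pi\right)\nu(z).
\]
Choose $\beta\in(0,1)$ with
$\kappa\eps+\beta\|\psi(z_{0})\|_{\infty}\leq(1-\beta)\eta$, and let
$\pi^{0}\triangleq(1-\beta)(\mu^{+}+\mu^{-})/2+\beta\one/q$. When $z=z_{0}$,
$\pi=\pi^{0}$, $v=0$, and $|e|\leq\eps$, every entry of $\mu$ is at least
$\beta/q$. Hence, there are $\eps'>\eps$, $\alpha>0$, and a neighborhood $U$ of
$z_{0}$ on which (\ref{eq:span}) holds, such that $\mu$ is a probability vector
with entries at least $\beta/(2q)$ whenever $|e|\leq\eps'$, $|v|\leq\alpha$,
$z\in U$, and $\pi$ is near $\pi^{0}$. With these weights, the relaxed dynamics
are
\begin{equation}
\dot{e}=v,\qquad\dot{z}=\dz(e)Z_{\pi}(z),\qquad
Z_{\pi}\triangleq\sum_{i}\pi_{i}G(\cdot,\sigma_{i}).\label{eq:reduced}
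\end{equation}
Apply Lemma \ref{lem:orbit} to the fields $Z_{\pi}$ on $U$. Since $\pi$ ranges
over an open subset of the simplex, these fields span every
$G(\cdot,\sigma_{i})$. By (\ref{eq:span}), every $G(\cdot,\sigma)$ is tangent to
$\Orb$, so (\ref{eq:gradient}) restricts to $\R\times\Orb$.

Decrease $\eps'$ until $(\eps'-\eps)^{2}/\alpha<\min_{l}|\tau_{l}(0)|$. For
$l=1,\ldots,s$, select the $\pi$ that corresponds to $Z_{l}$, move $e$ at speed
$\alpha$ from $0$ to $\eps'\,\mathrm{sgn}\,\tau_{l}(0)$, hold it there, and move
it back to $0$. The two ramps contribute $(\eps'-\eps)^{2}/\alpha$ to
$|\int\dz(e)\,dt|$. For small $a$, there is therefore a positive holding time,
continuous in $a$, that makes $\int\dz(e)\,dt=\tau_{l}(a)$. After these $s$
stages, (\ref{eq:reduced}) has reached $(0,P(a))$. Finally, apply a small constant
$v=a_{0}$ for unit time. The endpoint is
\[
\Xi(a_{0},a)=\left(a_{0},\ \exp(t_{0}Z_{s})(P(a))\right),\qquad
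t_{0}\triangleq\int_{0}^{1}\dz(a_{0}t)\,dt.
\]
Thus, $\Xi$ is a homeomorphism from a neighborhood of the origin onto a
neighborhood of $\Xi(0)=(0,z_{0})$ in $\R\times\Orb$.

Approximate these relaxed solutions as in (\ref{eq:chatter}). Specifically,
divide each ramp and each holding interval into $M$ equal parts, and let the
smooth transitions occupy a fraction $O(1/M)$ of the time. The resulting inputs
equal $\sigma_{1}$ near both ends and depend continuously on $(a_{0},a)$. For
$(a_{0},a)$ in a small closed ball, the relaxed solutions fill a compact subset of
$\R\times\Orb$. Gronwall's inequality in finitely many charts shows that the true
solutions converge to them uniformly as $M\to\infty$. The true endpoint maps
$\Xi_{M}$ are therefore continuous and converge uniformly to $\Xi$. For large
$M$, the map $\mathrm{id}-\Xi^{-1}\circ\Xi_{M}$ sends the ball into itself. At a
Brouwer fixed point, $\Xi_{M}=(0,z_{0})$. Repeating the corresponding input gives
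a periodic solution, and $\max|e|>\eps$ for large $M$ because the relaxed
solutions reach $|e|=\eps'$.

If the order is at most $N$, then $\dim E(z_{0})\leq N+1$. When
$\kappa\eps<d_{N}(\F)$, (\ref{eq:width}) provides, for every regular $z_{0}$, some
$f\in\F$ that satisfies the hypothesis. Such an $\eps$ is not usable. When
$\kappa\eps>d_{N}(\F)$, Lemma \ref{lem:linear} with $R=\infty$ shows that $\eps$ is
usable. The functions $f^{\circ},g_{1},\ldots,g_{N}$ can be taken to be smooth,
because the coefficients needed for $\F$ are bounded and the offset affects only
the coefficient of $g_{0}$.
\end{proof}

\begin{rem}
For the class $\F_{\mathrm{par}}$ of Lemma \ref{lem:width}, one integrator makes
the dead zone $1/\kappa$ usable. By Theorem \ref{thm:deadzone}, halving it
requires at least $2^{n-1}-1$ adaptive states, although every plant in the class
is a network with $(n+1)^{2}$ parameters.
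\end{rem}

The final theorem removes the need for fast references. Unlike the preceding
results, it gives no lower bound on the size of the persistent error.

\begin{thm}\label{thm:slow}
Consider (\ref{eq:gradient}) with $\eps=0$, where $z$ has any finite dimension and
$\hat{f}$ and $G$ are analytic in $\sigma$. Let $z_{0}$ be regular. For almost
every $\theta$ such that $\Phi(\cdot,\theta)-\hat{f}(z_{0},\cdot)$ has a zero in
$\mathrm{int}\,\Omega$, and for every $\bar{v}>0$, there is a smooth periodic
reference with $\|\dot{x}_{d}\|\leq\bar{v}$ for which the solution with
$f=\Phi(\cdot,\theta)$, starting at $(0,z_{0})$, is periodic and $e\not\equiv0$.
\end{thm}
\begin{proof}
Apply Lemma \ref{lem:level} with $E=E(z_{0})$ and $h=\hat{f}(z_{0},\cdot)$ to
obtain $\sigma^{0}$. The implicit function theorem gives a smooth map
$\varsigma(z,\rho,y)\in\mathrm{int}\,\Omega$, defined for $z$ in a neighborhood $U$
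of $z_{0}$, $\rho$ in a ball of $\R^{n-1}$, and small $y$, such that
\begin{equation}
f(\varsigma(z,\rho,y))-\hat{f}(z,\varsigma(z,\rho,y))=y\label{eq:invert}
\end{equation}
and $\varsigma(z_{0},\cdot,0)$ parameterizes a neighborhood of $\sigma^{0}$ in
$S_{\theta}$. By Lemma \ref{lem:level}, evaluation at finitely many points of this
neighborhood is injective on $E(z_{0})$. After shrinking $U$, (\ref{eq:span})
shows that the fields $Z_{\rho}(z)\triangleq G(z,\varsigma(z,\rho,0))$ span every
$G(z,\sigma)$. Apply Lemma \ref{lem:orbit} to these fields, and write
$Z_{l}=Z_{\rho_{l}}$. Every $G(\cdot,\sigma)$ is tangent to $\Orb$.

Let $\chi\geq0$ be smooth, supported in $[1/3,2/3]$, and of integral one. Define
$\bar{e}(t')\triangleq\sum_{l=1}^{s}\tau_{l}(a)\chi(t'-l+1)$ on $[0,s]$, and extend
it with period $s$. Let $\bar{\rho}$ be a smooth $s$-periodic curve in the ball
that equals $\rho_{l}$ on the support of the $l^{\mathrm{th}}$ term. For small
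$\gamma>0$, set
\[
e(t)\triangleq\gamma\bar{e}(\gamma t),\qquad
\sigma(t)\triangleq\varsigma\left(z(t),\bar{\rho}(\gamma t),\dot{e}(t)+\kappa e(t)\right).
\]
By (\ref{eq:invert}), the first equation in (\ref{eq:gradient}) holds identically.
In the time $t'=\gamma t$, the second becomes
\[
\frac{dz}{dt'}=\bar{e}\,G\left(z,\varsigma\left(z,\bar{\rho},
\gamma^{2}\frac{d\bar{e}}{dt'}+\gamma\kappa\bar{e}\right)\right),\qquad z(0)=z_{0}.
\]
This is an $s$-periodic equation on $\Orb$ that depends smoothly on $(\gamma,a)$
near the origin. At $\gamma=0$, its solution at time $s$ is $P(a)$. Since $P$ is a
local diffeomorphism, the implicit function theorem gives $a=a(\gamma)\to0$ for
which the solution returns to $z_{0}$ at time $s$. Then $e$, $z$, $\sigma$, and
$x_{d}\triangleq\sigma-be$ are smooth and periodic, and
$\|\dot{x}_{d}\|=O(\gamma)$. Finally, $e\not\equiv0$ because
$\tau_{l}(a(\gamma))\neq0$ for small $\gamma$.
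\end{proof}

\end{document}
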